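# Inference for Generalized Latent Factor Models with a Diverging Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized latent factor models are often fitted with many latent dimensions. The distribution theory of Cui and Xu for their maximum likelihood estimator under interpretable identifiability conditions, however, keeps the number of factors $K$ fixed. We let $K$ grow with the sample size $N$ and the number of items $J$. With $n=\min(N,J)$, we prove that Wald inference for loadings and factor covariances is valid when $K^{3/2}\sqrt N/n\to0$. For loadings, this condition cannot be weakened under any of their five anchor-based identifiability conditions. We then compute the bias that causes the failure and remove it by one refit. The adjusted estimator has the same asymptotic variance and needs only $K\sqrt N/n\to0$ for pure-item designs, with an extra factor $\log K$ for triangular designs. When $N\asymp J$, the two ranges are $K=o(n^{1/3})$ and $K=o(n^{1/2})$. The latter is also the sharp range for entrywise consistency of maximum likelihood.

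## 1 Introduction

Generalized latent factor models explain an $N\times J$ array of binary, count or continuous responses through $K$ unobserved traits per individual and $K$ loadings per item. They are standard in psychometrics, econometrics and genomics, where $K$ need not be small. For example, the 300-item personality inventory that Cui and Xu (2025) analyze with five factors was built to measure 30 facets.

The data determine factors and loadings only up to an invertible $K\times K$ transformation. In applications, this freedom is removed by fixing some loadings of a few anchor items and some second moments of the factors. Cui and Xu (2025) study five such conditions, IC$^{(1)}$–IC$^{(5)}$. Their main result is that the joint maximum likelihood estimator (MLE) is asymptotically normal under each of them, with a variance that includes the noise in the anchors. For loadings they require $\sqrt N/J\to0$. They keep $K$ fixed and list a diverging $K$ first among their open problems.

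Two difficulties arise when $K$ grows. The fixed-$K$ proof relies on an eigengap, whose relative size is necessarily $O(1/K)$, and on comparisons of matrix norms that cost powers of $K$. The estimator also behaves differently. Each anchor has an incidental parameter bias, typically of order $K/(N\wedge J)$, and the biases of $K$ anchors can accumulate in a single loading.

### 1.1 Overview of Contribution

Write $n=N\wedge J$ and $L=\log(N+J)$.

1. We show that the MLE is unique and entrywise consistent when $K(K+L)=o(n)$, with no eigengap assumption (Theorem 1). We then extend the normality theory of Cui and Xu to diverging $K$, with remainder $O_p(K^{3/2}/n)$ and no logarithmic loss (Theorem 2).
2. We identify the leading bias. For pure-item designs, a leverage adjustment reduces the remainder to $O_p(K/n)$, so inference remains valid in a range where Wald intervals based on the MLE can have vanishing coverage (Theorem 3).
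3. We prove that both growth conditions for the MLE are sharp: $K^{3/2}\sqrt N=o(n)$ for inference on loadings, and $K^2=o(n)$ for entrywise consistency (Theorem 4).

### 1.2 Related Work

For fixed $K$, limit theory was developed by Bai (2003) and Bai and Li (2012) for linear models, and by Chen, Fernández-Val and Weidner (2021) and Wang (2022) for nonlinear models. Cui and Xu (2025) is the closest work. Like them, we analyze a convenient normalization first and then transform to the desired one. Their later papers on block structures and marginal likelihood (Cui and Xu, 2026a,b) also fix the latent dimension. Chen and Li (2024) and Cui and Xu (2026c) give entrywise or rowwise error bounds for nonlinear low-rank estimation.

Huang and Gu (2026) obtain rowwise normal approximations, up to an orthogonal rotation, for gradient descent in exponential families. They allow missing data and weak curvature, which we do not. Their main theorems assume bounded rank. Their supplement tracks the rank, and its bound for simultaneous inference contains a term of order $K^2L^{3/2}/\sqrt n$, which is small only if $K=o(n^{1/4})$.

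Growth conditions for regression with many observed covariates were studied by Portnoy (1985), Mammen (1989) and He and Shao (2000). The form of our bias goes back to Cox and Snell (1968) and Cordeiro and McCullagh (1991). Adjusting the score by leverages is the idea of Firth (1993) and Kosmidis and Firth (2009). Our contribution is the analysis of these expansions when both sides of the bilinear model are unknown and $K$ diverges.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

**Notation.** The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The entrywise product is $\circ$. We write $X_{\mathcal I}$ for the rows of $X$ in $\mathcal I$, and $X_{\cdot\mathcal J}$ for its columns in $\mathcal J$. Constants in $\lesssim$, $\asymp$ and $O_p$ never depend on $N$, $J$ or $K$.

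## 2 Model Setup and Identifiability Conditions

### 2.1 Model Setup

The responses $Y_{ij}$, $i\in[N]$, $j\in[J]$, are independent, with known densities $g_{ij}(\cdot\mid\eta_{ij})$ and $\eta_{ij}=f_i^\top\lambda_j$. The nonrandom vectors $f_i,\lambda_j\in\mathbb R^K$ are the rows of $F$ and $\Lambda$. Put
$$\Theta=F\Lambda^\top,\qquad M_{ff}=N^{-1}F^\top F,\qquad M_{\lambda\lambda}=J^{-1}\Lambda^\top\Lambda,\qquad l_{ij}(\eta)=\log g_{ij}(Y_{ij}\mid\eta).$$
Stars denote true values. The dimension $K$ is known and may depend on $(N,J)$.

### 2.2 Identifiability Conditions

The five conditions are as follows.

- **IC$^{(1)}$:** $M_{ff}=I$, column $r$ of $\Lambda$ vanishes on a given set $\mathcal A_r$ of $r-1$ items, and each $\Lambda_{[\mathcal A_r,1:r-1]}$ is invertible.
- **IC$^{(2)}$:** $M_{ff}=I$, and $\Lambda_{[K]}$ is lower triangular and invertible.
- **IC$^{(3)}$:** $M_{ff}$ is diagonal, and $\Lambda_{[K]}$ is unit lower triangular.
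- **IC$^{(4)}$:** $M_{ff}$ has unit diagonal, column $r$ of $\Lambda$ vanishes on a given set $\mathcal A_r$ of $K-1$ items, and each $\Lambda_{[\mathcal A_r,-r]}$ is invertible.
- **IC$^{(5)}$:** $\Lambda_{[K]}=I$.

Each condition determines the factorization of a rank-$K$ matrix up to column signs (Cui and Xu, 2025, Section 2.2). A *pure-item design* is IC$^{(5)}$, or IC$^{(4)}$ with $\mathcal A_r=[K]\setminus\{r\}$.

Let $\mathcal A$ be the set of anchors, that is, $\bigcup_r\mathcal A_r$ or $[K]$. Each condition fixes $K^2$ numbers: some entries of $\Lambda_{\mathcal A}$, and some entries on or above the diagonal of $M_{ff}$. For $P\in\mathbb R^{|\mathcal A|\times K}$ and symmetric $Q\in\mathbb R^{K\times K}$, let $\mathcal R(P,Q)\in\mathbb R^{K^2}$ list the entries in these positions. The derivative of the constraints along $(\Lambda^*(I+X),F^*(I+X)^{-\top})$ is
$$\mathcal T(X)=\mathcal R\big(\Lambda^*_{\mathcal A}X,\,-XM^*_{ff}-M^*_{ff}X^\top\big).$$
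We measure its stability in spectral norm by
$$\nu=1\vee\sup\{\|\mathcal T^{-1}\mathcal R(P,Q)\|:\ \|P\|,\|Q\|\le1\}.$$

**Proposition 1.** *Let the eigenvalues of $M_{ff}^*$ be of order one.*

*(i) Under each of IC$^{(1)}$–IC$^{(5)}$, $\mathcal T$ is invertible. If $K$ and $\Lambda^*_{\mathcal A}$ are fixed, then $\|\mathcal T(X)\|\gtrsim\|X\|_F$.*

*(ii) For growing $K$, the same bound holds under IC$^{(4)}$ if the inverses of the matrices $\Lambda^*_{[\mathcal A_r,-r]}$ are bounded.*

*(iii) Suppose the singular values of $\Lambda^*_{[K]}$ are of order one. The bound then holds with $\nu\lesssim1$ for pure-item designs, and with $\nu\lesssim\log(2K)$ under IC$^{(2)}$ and IC$^{(3)}$.*

### 2.3 Maximum Likelihood Estimation under Identifiability Conditions

Fix $D>0$ and let $\mathcal C=\{\Theta:\operatorname{rank}\Theta\le K,\ \|\Theta\|_{\max}\le D\}$. The MLE is
$$\hat\Theta\in\arg\max_{\Theta\in\mathcal C}\ \sum_{i,j}l_{ij}(\eta_{ij}),\tag{1}$$
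and $(\hat\Lambda,\hat F)$ is its factorization under the chosen condition. All statements hold after a suitable choice of column signs.

Let $w_{ij}=-\mathbb E\,l_{ij}''(\eta^*_{ij})$. Define the information matrices and leverages
$$A_i=\sum_jw_{ij}\lambda_j^*\lambda_j^{*\top},\qquad B_j=\sum_iw_{ij}f_i^*f_i^{*\top},\qquad h_{ij}=\lambda_j^{*\top}A_i^{-1}\lambda_j^*+f_i^{*\top}B_j^{-1}f_i^*.$$
Their estimates $\hat A_i,\hat B_j,\hat h_{ij}$ use $(\hat\Lambda,\hat F)$ and $\hat w_{ij}=-l''_{ij}(\hat\eta_{ij})$. The value of $\hat h_{ij}$ does not depend on the factorization. Put
$$\kappa_{ij}(\eta)=\mathbb E_\eta\{l'_{ij}(\eta)l''_{ij}(\eta)+\tfrac12l'''_{ij}(\eta)\},\qquad \Gamma^*_{ij}=\kappa_{ij}(\eta_{ij}^*)h_{ij},\qquad \hat\Gamma_{ij}=\kappa_{ij}(\hat\eta_{ij})\hat h_{ij}.$$
The *adjusted estimator* is
$$\tilde\Theta\in\arg\max_{\Theta\in\mathcal C}\ \sum_{i,j}\{l_{ij}(\eta_{ij})-\hat\Gamma_{ij}\eta_{ij}\},\tag{2}$$
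factorized in the same way. In a natural exponential family, (2) is simply (1) applied to the responses $Y_{ij}-\hat\Gamma_{ij}$.

## 3 Theoretical Results

We use the following assumptions, in which $C_0$ is a constant.

**Assumption 1.** $\|\Theta^*\|_{\max}\le D/2$, and the eigenvalues of $M^*_{ff}$ and $KM^*_{\lambda\lambda}$ lie in $[C_0^{-1},C_0]$.

**Assumption 2.** On $[-D,D]$, $l_{ij}$ is three times differentiable, $C_0^{-1}\le-l_{ij}''\le C_0$ and $|l_{ij}'''|\le C_0$. The score $l_{ij}'(\eta^*_{ij})$ has mean zero, variance $w_{ij}$ and sub-exponential norm at most $C_0$.

**Assumption 3.** $K(K+L)/n\to0$.

**Assumption 4.** The truth satisfies one of IC$^{(1)}$–IC$^{(5)}$, with $|\mathcal A|\le C_0K$, $\|\Lambda^*_{\mathcal A}\|\le C_0$ and $\|\mathcal T(X)\|\ge C_0^{-1}\|X\|_F$ for all $X$.

The trace of $M^*_{ff}M^*_{\lambda\lambda}$ is the average of $\eta_{ij}^{*2}$. Hence $1/K$ is the largest order that bounded predictors allow for the smallest eigenvalue of $M^*_{\lambda\lambda}$. This order is attained when each factor is measured by about $J/K$ items. Assumption 2 is the smoothness condition of Cui and Xu, with the two score identities made explicit. Assumption 4 implies $\nu\lesssim\sqrt K$.

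**Theorem 1 (Consistency).** *Under Assumptions 1–3, the MLE is unique with probability tending to one, and*
$$\|\hat\Theta-\Theta^*\|_{\max}=O_p\big(\sqrt{K(K+L)/n}\big).$$
*Under Assumption 4 as well, its factorization exists with probability tending to one, and*
$$\frac1J\|\hat\Lambda-\Lambda^*\|_F^2=O_p\Big(\frac KN+\frac{K^2}{J^2}\Big),\qquad \frac1{NK}\|\hat F-F^*\|_F^2=O_p\Big(\frac Kn\Big),$$
$$\max_j\|\hat\lambda_j-\lambda_j^*\|+K^{-1/2}\max_i\|\hat f_i-f_i^*\|=O_p\big(\sqrt{(K+L)/n}\big).$$

We next consider four scalar targets $\psi$, whose indices may vary with $(N,J)$. For perturbations $U\in\mathbb R^{N\times K}$ and $V\in\mathbb R^{J\times K}$ with rows $u_i$ and $v_j$, put $\mathcal X(V)=-\mathcal T^{-1}\mathcal R(V_{\mathcal A},0)$. The table gives the linearization $\dot\psi$ of each target, where $a$ is a deterministic unit vector.

| Target $\psi$ | $\dot\psi(U,V)$ |
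|---|---|
| $a^\top\lambda_j$, with $a$ supported on free entries | $a^\top v_j+\lambda_j^{*\top}\mathcal X(V)a$ |
| a free entry $[M_{ff}]_{rs}$ | $-[\mathcal X(V)M_{ff}^*+M_{ff}^*\mathcal X(V)^\top]_{rs}$ |
| $K^{-1/2}a^\top f_i$ | $K^{-1/2}a^\top\{u_i-\mathcal X(V)f_i^*\}$ |
| $K^{-1/2}\eta_{ij}$ | $K^{-1/2}(\lambda_j^{*\top}u_i+f_i^{*\top}v_j)$ |

Write $\dot\psi(U,V)=\sum_ip_i^\top u_i+\sum_jq_j^\top v_j$ and define
$$\sigma^2=\sum_ip_i^\top A_i^{-1}p_i+\sum_jq_j^\top B_j^{-1}q_j.\tag{3}$$
We assume $\sigma>0$ and let $\hat\sigma$ be its plug-in estimate. For a loading under IC$^{(5)}$, for example, $\sigma^2=a^\top(B_j^{-1}+\sum_{k\le K}\lambda_{jk}^{*2}B_k^{-1})a$.

**Theorem 2 (Asymptotic Normality).** *Under Assumptions 1–4, for each target there is a random variable $\xi\to_d\mathcal N(0,1)$ such that*
$$\hat\psi-\psi^*=\sigma\xi+O_p(K^{3/2}/n).$$
*If $K^{3/2}/(n\sigma)\to0$, then $(\hat\psi-\psi^*)/\hat\sigma\to_d\mathcal N(0,1)$. For loadings and factor covariances, $\sigma\asymp N^{-1/2}$, so the condition is*
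$$K^{3/2}\sqrt N/n\to0.\tag{4}$$
*For factors, $J^{-1/2}\lesssim\sigma\lesssim n^{-1/2}$.*

**Remark 1.** Let $K$ be fixed. Cui and Xu bound the entries of $\Lambda$ and $F$ by a constant $D_0$. Taking $D=KD_0^2$, Theorem 1 shows that their estimator equals (1) with probability tending to one, and (4) becomes their condition $\sqrt N/J\to0$. Since $a$ is arbitrary, Theorem 2 recovers normality of the loading vector. For a factor contrast with $\sigma\asymp n^{-1/2}$, no condition on $N/J$ is needed beyond Assumption 3. A contrast unaffected by the anchor noise needs $\sqrt J/N\to0$ in our theorem.

**Remark 2.** Their benchmark IC$^{(0)}$ requires $M_{ff}=I$ and a diagonal $M_{\lambda\lambda}$. Let $\gamma$ be the smallest gap between the diagonal entries of $KM^*_{\lambda\lambda}$, capped at one. If $K^{3/2}=o(\gamma n)$, Theorem 2 holds for loadings and factors under IC$^{(0)}$, with $\mathcal X=0$ and with $K^{3/2}/(\gamma n)$ in place of $K^{3/2}/n$.

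To go beyond (4) we need slightly more smoothness. The next assumption, like Assumption 2, holds for linear, logistic, probit, tobit and Poisson models.

**Assumption 5.** The functions $l'''_{ij}$ and $\kappa_{ij}$ are $C_0$-Lipschitz on $[-D,D]$.

Let $b$ be the deterministic pair $(U,V)$ that minimizes
$$\sum_{i,j}w_{ij}\big(\Gamma^*_{ij}/w_{ij}-u_i^\top\lambda_j^*-f_i^{*\top}v_j\big)^2\quad\text{subject to }F^{*\top}U=0.$$

**Theorem 3 (Bias and Adjusted Inference).** *Under Assumptions 1–5, with the same $\xi$ as in Theorem 2,*
$$\hat\psi-\psi^*=\sigma\xi+\dot\psi(b)+O_p\big(\nu K/n+K^{7/2}/n^2\big),\tag{5}$$
$$\tilde\psi-\psi^*=\sigma\xi+O_p(\nu K/n).\tag{6}$$
*If $\nu K/(n\sigma)\to0$, then $(\tilde\psi-\psi^*)/\hat\sigma\to_d\mathcal N(0,1)$. For loadings and factor covariances, the condition is $\nu K\sqrt N/n\to0$.*

For a pure-item design with $N\lesssim J$, adjusted inference on loadings is therefore valid throughout the range of Assumption 3. The last theorem shows that the MLE does not share this property.

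**Theorem 4 (Sharpness).** *Consider the Poisson model, and let $K\to\infty$ through powers of four under Assumption 3.*

*(a) Suppose $K$ divides $N$. For each of IC$^{(1)}$–IC$^{(5)}$, there are parameters satisfying Assumptions 1–5 for which the loading $\psi=\lambda_{JK}$ obeys*
$$(\hat\psi-\psi^*)/\hat\sigma=\xi+\mu+o_p(1+\mu),\qquad \mu\asymp K^{3/2}\sqrt N/n,$$
*with $\mu$ deterministic. Thus the Wald statistic is asymptotically standard normal if and only if (4) holds. If $\mu\to\infty$, the coverage of the Wald interval tends to zero.*

*(b) There are a constant $c>0$ and parameters satisfying Assumptions 1–5 such that, whenever $K^3/n\to\infty$,*
$$\Pr(\hat\eta_{NJ}-\eta^*_{NJ}\ge cK^2/n)\to1.$$
*Moreover, for these parameters the MLE is not entrywise consistent if Assumption 3 is replaced by $KL/n\to0$ and $K^2/n\to c'$, for any sufficiently small constant $c'>0$.*

## 4 Conclusion

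When $N\asymp J$, joint maximum likelihood has two worst-case thresholds in the number of factors: $n^{1/3}$ for Wald inference on loadings, and $n^{1/2}$ for entrywise consistency. One leverage-adjusted refit closes this gap for pure-item designs, and closes it up to a logarithm for triangular designs.

The lower bounds concern the MLE, so they leave open whether another estimator permits inference beyond $K\asymp\sqrt n$. We have not treated unknown $K$, missing responses or over-identified designs.

# Supplementary Material

## A Preliminaries

The proofs compare the estimator with explicit approximate solutions of the score equations. The comparison uses a norm in which the inverse information is bounded independently of $K$. All lemmas are proved in Section E.

We drop stars from $F,\Lambda,f_i,\lambda_j$, and put $M=M_{ff}^*$ and $\rho=\sqrt{K/n}$. Assumption 3 gives $\sqrt K\rho\to0$. Since $\|F\lambda_j\|\le D\sqrt N$ and $\|\Lambda f_i\|\le D\sqrt J$, we have $\|\lambda_j\|\lesssim1$ and $\|f_i\|\lesssim\sqrt K$. The eigenvalues of $A_i$ are of order $J/K$, and those of $B_j$ are of order $N$.

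For a cell $e=(i,j)$, let
$$\varepsilon_e=l_e'(\eta_e^*),\qquad z_e=l_e''(\eta_e^*)+w_e,\qquad t_e=l_e'''(\eta_e^*).$$
Write $E,W,Z,T$ for the matrices with entries $\varepsilon_e,w_e,z_e,t_e$, and put $\bar T=\mathbb ET$. The vector $\omega$ stacks the independent centered pairs $\omega_e=(\varepsilon_e,z_e)$.

We use three standard facts, together with the existence of $1/4$-nets of the unit sphere of $\mathbb R^m$ with at most $9^m$ points.

- **(P1)** Bernstein's inequality: $|\sum c_e\varepsilon_e|\lesssim\sqrt t\|c\|_2+t\|c\|_\infty$ with probability at least $1-2e^{-t}$.
- **(P2)** An $m_1\times m_2$ matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt{m_1}+\sqrt{m_2})$ (Latała, 2005).
- **(P3)** For fixed $p\ge2$, a linear or centered quadratic form in $\omega$, possibly vector valued, has $L^p$ norm bounded by a constant times the Hilbert–Schmidt (HS) norm of its coefficients. This follows by applying Burkholder's inequality $\|\sum d_k\|_{L^p}^2\le C_p\sum\|d_k\|_{L^p}^2$ once or twice to each coordinate.

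**Operators.** For $\theta=(U,V)$, let $\Theta(\theta)=(F+U)(\Lambda+V)^\top$. We use the inner product $\langle\theta,\theta'\rangle=\frac JK\langle U,U'\rangle+N\langle V,V'\rangle$, with norm $\|\theta\|$. Define
$$\mathcal D\theta=U\Lambda^\top+FV^\top,\qquad \mathcal B(X,\theta)=\big(\tfrac KJXV,\ \tfrac1NX^\top U\big).$$
The adjoint of $\mathcal D$ is $\mathcal D^*X=\mathcal B(X,(F,\Lambda))$. The information operator is $\mathcal H\theta=\mathcal D^*(W\circ\mathcal D\theta)$.

The subspaces $\mathbb G=\{\theta:F^\top U=0\}$ and $\mathbb K=\{(FX,-\Lambda X^\top):X\in\mathbb R^{K\times K}\}$ span the parameter space, and $\mathcal D$ vanishes on $\mathbb K$. On $\mathbb G$, the two terms of $\mathcal D\theta$ are orthogonal. Thus
$$\|\mathcal D\theta\|_F\lesssim\|\theta\|,\qquad \|\mathcal D\theta\|_{\max}\lesssim\rho\|\theta\|,\qquad \|\mathcal D\theta\|_F\gtrsim\|\theta\|\ \text{ for }\theta\in\mathbb G.\tag{S1}$$

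Let $\mathcal H^-g$ be the unique $\theta\in\mathbb G$ with $\mathcal H\theta-g\perp\mathbb G$. The operator $\mathcal H^-$ is self-adjoint and bounded. If $g\perp\mathbb K$, then $\mathcal H\mathcal H^-g=g$, because the difference is orthogonal to both subspaces. Put $\mathcal L=\mathcal H^-\mathcal D^*$. Then $\mathcal H\mathcal L=\mathcal D^*$ and $b=\mathcal L\Gamma^*$.

**Norms.** Call deterministic sets $\mathcal I\subset[N]$ and $\mathcal J\subset[J]$ *admissible* if they have $O(K)$ elements, $\|F_{\mathcal I}\|\lesssim\sqrt K$ and $\|\Lambda_{\mathcal J}\|\lesssim1$. Singletons are admissible, and so is $\mathcal A\cup\{j\}$ under Assumption 4. For admissible sets and an $N\times J$ matrix $X$, define
$$\begin{aligned}
\|X\|_\star^2&=\tfrac K{NJ}\|X\|_F^2+\tfrac1N\|X_{\cdot\mathcal J}\|_F^2+\tfrac1J\|X_{\mathcal I}\|_F^2,\\
\|\theta\|_\star^2&=\tfrac1N\|U\|_F^2+\tfrac KJ\|V\|_F^2+\|V_{\mathcal J}\|_F^2+\tfrac1K\|U_{\mathcal I}\|_F^2.
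\end{aligned}$$
The first two terms of $\|\theta\|_\star^2$ sum to $\frac K{NJ}\|\theta\|^2$. Define $\|\theta\|_{\rm op}\le\|\theta\|_\star$ by the same formula with spectral norms.

The substitution $(F,\Lambda,U,V)\mapsto(\sqrt K\Lambda,F/\sqrt K,\sqrt KV,U/\sqrt K)$ exchanges individuals with items and preserves these norms. "By symmetry" refers to this substitution. We invoke it only in steps that do not use the particular form of $\mathbb G$.

**Lemma 1.** *(i) We have $\|\mathcal D\theta\|_\star\lesssim\|\theta\|_\star$, $\|\mathcal D^*X\|_\star+\|\mathcal LX\|_\star\lesssim\|X\|_\star$, and*
$$\|\mathcal B(X,\theta)\|_\star\lesssim\|X\|_\star\|\theta\|_{\rm op},\qquad \|UV'^\top\|_\star+\|U'V^\top\|_\star\lesssim\|\theta\|_{\rm op}\|\theta'\|_\star.$$
*(ii) If every entry of $X$ has $L^2$ norm at most $\tau$, then $\|X\|_\star=O_p(\sqrt K\tau)$. The same holds for $\theta$ if every $v_j$ and $K^{-1/2}u_i$ has $L^2$ norm at most $\tau$. If $\|\langle\alpha,\theta\rangle\|_{L^2}\le\tau\|\alpha\|$ for all deterministic $\alpha$, then $\|\theta\|_\star=O_p(\sqrt K\rho\tau)$.*

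**The extended likelihood.** Continue $l_e$ outside $[-D,D]$ by its quadratic Taylor polynomials at the endpoints. The bounds on $l_e''$ then hold on $\mathbb R$. For all real $x$,
$$l_e'(\eta_e^*+x)=\varepsilon_e+(z_e-w_e)x+\tfrac12t_ex^2+r_e(x),\tag{S2}$$
where $|r_e(x)|\lesssim x^2$. Under Assumption 5, also $|r_e(x)|\lesssim|x|^3$. These bounds follow from Taylor's theorem for $|x|\le D/2$, and from the Lipschitz property of $l_e'$ otherwise.

Let $\Gamma$ be any random matrix with $\|\Gamma\|_{\max}=O_p(\rho^2)$, and put $\ell_\Gamma(\Theta)=\sum_el_e(\eta_e)-\langle\Gamma,\Theta\rangle$. Write $G(\theta)$ for the gradient of $\ell_\Gamma$ at $\Theta(\theta)$. The gradient with respect to $\theta$ is
$$g(\theta)=\mathcal D^*G(\theta)+\mathcal B(G(\theta),\theta).$$

**Lemma 2.** *With probability tending to one, $\ell_\Gamma$ has a unique maximizer among all matrices of rank at most $K$, and it equals $\Theta(\hat\theta)$ for some $\hat\theta\in\mathbb G$. For any random $\theta^\circ\in\mathbb G$ with $\|\theta^\circ\|_\star=o_p(1)$,*
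$$\|\hat\theta-\theta^\circ\|_\star=O_p(1)\,\|g(\theta^\circ)\|_\star.$$
*Moreover, with probability tending to one, for all $j$,*
$$\|\hat v_j\|\lesssim N^{-1}\|(F+\hat U)^\top(E-\Gamma)_{\cdot j}\|+N^{-1/2}\|\hat U\|,\tag{S3}$$
*and the symmetric inequality holds for all $i$.*

**The linear term.** Put $\theta_1=(U_1,V_1)=\mathcal LE$, $\Delta_1=\mathcal D\theta_1$ and $R=E-W\circ\Delta_1$. Let $\pi_e$ be the coefficient of $\varepsilon_e$ in $\Delta_{1,e}$.

**Lemma 3.** *(i) For deterministic $\alpha$, $\langle\alpha,\theta_1\rangle=\sum c_e\varepsilon_e$ with $\|c\|_2\lesssim\|\alpha\|$ and $\|c\|_\infty\lesssim\rho\|\alpha\|$. In particular, $\|\Delta_{1,e}\|_{L^p}\lesssim\rho$ and $\|\theta_1\|_\star=O_p(\sqrt K\rho)$. Also $\mathcal D^*R=0$, $R$ is uncorrelated with $\theta_1$, and $\operatorname{Var}\Delta_{1,e}=\pi_e$.*

*(ii) If a matrix $X(\theta)$ with $O(K)$ rows and columns is a deterministic linear function of $\theta$ with $\|X(\theta)\|_F\lesssim n^{-1/2}\|\theta\|$, then $\|X(\theta_1)\|=O_p(\rho)$. Moreover, $\|\theta_1\|_{\rm op}=O_p(\rho)$.*

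*(iii) If $\langle\alpha,\theta\rangle=\sum_{i\in\mathcal I}p_i^\top u_i+\sum_{j\in\mathcal J}q_j^\top v_j$ and $\sigma$ is given by (3), then $\sigma\asymp\|\alpha\|$ and $\operatorname{Var}\langle\alpha,\theta_1\rangle=\sigma^2\{1+O(\rho)\}$.*

*(iv) $\pi_e=h_e+O(\rho^3)$ and $\|\mathbb EU_1V_1^\top\|_\star\lesssim\sqrt K\rho^3$.*

**Quadratic terms.** Let $y$ equal $\mathsf M(\omega,\omega)$ up to a constant, where $\mathsf M$ is symmetric and bilinear with values in a Euclidean space. We say that $y$ has *size* $\tau$ if:

- $\|\langle a,\mathsf M\rangle\|_{HS}\lesssim\tau$ for every unit vector $a$;
- $\|\mathsf M(\zeta,\cdot)\|_{HS}\lesssim\tau\|\zeta\|$ for every $\zeta$;
- $\|\mathsf M(\zeta,\cdot)\|_{HS}\lesssim\rho\tau\|\zeta\|$ for every $\zeta$ supported on one cell.

A linear map of norm $c$ takes size $\tau$ to size $c\tau$. Write $y^{-e}$ for the conditional expectation of $y$ given all responses except $Y_e$. By (P3), size $\tau$ implies
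$$\|\langle a,y-\mathbb Ey\rangle\|_{L^p}\lesssim\tau,\qquad \|y-y^{-e}\|_{L^p}\lesssim\rho\tau.\tag{S4}$$

**Lemma 4.** *The variables $\Delta_{1,e}^2$ and $(U_1V_1^\top)_e$ have size $\rho^2$. Each of the four terms of*
$$\mathcal Q=\mathcal D^*(Z\circ\Delta_1)+\tfrac12\mathcal D^*(\bar T\circ\Delta_1\circ\Delta_1)-\mathcal D^*(W\circ U_1V_1^\top)+\mathcal B(R,\theta_1)$$
*has size $\rho$, and $\mathcal Q\perp\mathbb K$.*

## B Proof of Proposition 1

We solve $\mathcal T(X)=\mathcal R(P,Q)$. Under IC$^{(5)}$, the solution is $X=P$.

Under IC$^{(4)}$, $X_{[-r,r]}=\Lambda_{[\mathcal A_r,-r]}^{-1}P_{[\mathcal A_r,r]}$. If $X'$ denotes this off-diagonal part, then $X_{rr}=-Q_{rr}/2-(X'M)_{rr}$. This gives (ii). In a pure-item design, $X'$ is the off-diagonal part of $\Lambda_{[K]}^{-1}P$, so $\nu\lesssim1$.

Under IC$^{(2)}$, $\Lambda_{[K]}X-P$ is lower triangular. Hence the strict upper triangle of $X$ is that of $\Lambda_{[K]}^{-1}P$. Under IC$^{(3)}$, the diagonals agree as well. In both cases $M$ is diagonal, and the prescribed entries of $XM+MX^\top=-Q$ give the rest of $X$. Triangular truncation contracts the Frobenius norm and increases the spectral norm by at most a factor $O(\log 2K)$ (Kwapień and Pełczyński, 1970). This proves (iii).

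Under IC$^{(1)}$, the symmetric part of $X$ is $-Q/2$. The remaining equations, taken in the order $r=K,\dots,2$, are block triangular in the vectors $X_{[1:r-1,r]}$, with diagonal blocks $\Lambda_{[\mathcal A_r,1:r-1]}$. This completes (i).

The calculation also shows that, under IC$^{(1)}$ and IC$^{(4)}$, invertibility of $\mathcal T$ is equivalent to the rank conditions. ∎

## C Proof of Theorem 1

We allow any $\Gamma$ as in Section A, so that the proof also covers (2). The MLE corresponds to $\Gamma=0$.

**Step 1: first-order expansion.** By (S2) and the Lipschitz property of $l_e'$,
$$G(\theta_1)=R+Z\circ\Delta_1+X,\qquad |X_e|\lesssim\Delta_{1,e}^2+|(U_1V_1^\top)_e|+|\Gamma_e|.$$
Lemmas 1 and 3 give $\|X\|_\star=O_p(\sqrt K\rho^2)$. Since $\mathcal D^*R=0$,
$$g(\theta_1)=\mathcal D^*(Z\circ\Delta_1)+\mathcal B(R,\theta_1)+\mathcal D^*X+\mathcal B(Z\circ\Delta_1+X,\theta_1).$$
The last two terms have $\star$-norm $O_p(\sqrt K\rho^2)$ by Lemma 1. So do the centered versions of the first two, by Lemma 4 and (S4). For their means, $\mathbb Ez_e\Delta_{1,e}=\pi_e\mathbb Ez_e\varepsilon_e=O(\rho^2)$ and $\mathbb E\mathcal B(R,\theta_1)=0$. Lemma 2 and $\sqrt K\rho\to0$ now give
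$$\|\hat\theta-\theta_1\|_\star=O_p(\sqrt K\rho^2),\qquad\|\hat\theta\|_{\rm op}=O_p(\rho),\qquad \|\hat\theta\|_\star=O_p(\sqrt K\rho).\tag{S5}$$

**Step 2: uniform bounds.** By (P1), a net and Assumption 3, $\max_j\|F^\top E_{\cdot j}\|=O_p(\sqrt{N(K+L)})$.

Take $\tau=CL$ with $C$ large, so that $\|E\|_{\max}\le\tau$ with probability tending to one. For a small constant $c>0$,
$$\mathbb E\exp\{c\varepsilon_e^2\mathbf 1(|\varepsilon_e|\le\tau)/\tau\}\le1+(c/\tau)\,\mathbb E\varepsilon_e^2e^{c|\varepsilon_e|}=1+O(1/\tau).$$
Chernoff's bound therefore gives $\max_j\|E_{\cdot j}\|^2=O_p(N+L^2)$.

Insert these bounds and $\|\hat U\|=O_p(\sqrt N\rho)$ into (S3), and note that $\rho L/\sqrt N=o(\sqrt{L/N})$. Together with symmetry, this yields
$$\max_j\|\hat v_j\|+K^{-1/2}\max_i\|\hat u_i\|=O_p\big(\sqrt{(K+L)/n}\big).\tag{S6}$$
Hence $\|\Theta(\hat\theta)-\Theta^*\|_{\max}=O_p(\sqrt{K(K+L)/n})=o_p(1)$. With probability tending to one, $\Theta(\hat\theta)$ thus lies in $\mathcal C$, where the extended and original likelihoods agree. It is then the unique maximizer over $\mathcal C$.

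**Step 3: imposing the constraints.** Take $\mathcal J\supset\mathcal A$. We seek a $K\times K$ matrix $X$ such that
$$\hat\Lambda=(\Lambda+\hat V)(I+X),\qquad \hat F=(F+\hat U)(I+X)^{-\top}\tag{S7}$$
satisfy the constraints. Put $M'=\hat U^\top\hat U/N$, so that $\|M'\|=O_p(\rho^2)$, and let
$$Q(X)=(I+X)^{-1}(M+M')(I+X)^{-\top}-M+XM+MX^\top.$$
Because $F^\top\hat U=0$, the constraints are equivalent to
$$X=\mathcal X(\hat V)-\mathcal T^{-1}\mathcal R(\hat V_{\mathcal A}X,Q(X)).\tag{S8}$$
On the Frobenius ball of radius $r\le1/2$, the right side has Lipschitz constant $O(r)+O_p(\rho)$. Its value at zero has Frobenius norm $O_p(\sqrt K\rho)=o_p(1)$. For a small fixed $r$, the contraction principle gives a solution with $\|X\|_F=O_p(\sqrt K\rho)$.

Let $X_1=\mathcal X(V_1)$. Lemma 3(ii) gives $\|X_1\|=O_p(\rho)$. Since $\|Q(X)\|_F\lesssim\|X\|\|X\|_F+\sqrt K\|M'\|$, equations (S5) and (S8) imply
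$$\|X-X_1\|_F\lesssim O_p(\sqrt K\rho^2)+\|X\|_F\|X-X_1\|_F.$$
Absorb the last term. Then use $\|Q(X)\|\lesssim\|X\|^2+\|M'\|$ and the definition of $\nu$ in (S8). We obtain, in turn,
$$\|X-X_1\|_F=O_p(\sqrt K\rho^2),\qquad\|X\|=O_p(\rho),\qquad\|X-\mathcal X(\hat V)\|=O_p(\nu\rho^2).\tag{S9}$$

The plug-in operator $\hat{\mathcal T}$ differs from $\mathcal T$ by $O_p(\rho)$ in operator norm, so it is invertible. By Section B, (S7) is the required factorization, unique up to signs.

The uniform rates follow from (S6), (S7) and (S9). For the average loading error,
$$J^{-1}\|\hat\Lambda-\Lambda\|_F^2\lesssim J^{-1}\|V_1\|_F^2+K^{-1}\|X_1\|_F^2+O_p(\rho^4)=O_p(K/N+\rho^4).$$
Finally, $\|\hat F-F\|_F\lesssim\|\hat U\|_F+\sqrt N\|X\|_F=O_p(\sqrt{NK}\rho)$. ∎

## D Proofs of Theorems 2–4

### D.1 Proof of Theorem 2

Take $\mathcal I=\{i\}$ and $\mathcal J=\mathcal A\cup\{j\}$. Then $|\dot\psi(\theta)|\lesssim\|\theta\|_\star$. Expanding (S7) and using (S5) and (S9) gives, for each target,
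$$\hat\psi-\psi^*=\dot\psi(\hat\theta)+O_p(\nu\rho^2).\tag{S10}$$
By (S5) and $\nu\lesssim\sqrt K$, the right side is $\dot\psi(\theta_1)+O_p(\sqrt K\rho^2)$. Set $\xi=\dot\psi(\theta_1)/\sigma$. By Lemma 3(i) and (iii), its variance tends to one and its coefficients on the independent scores are $O(\rho)$. Lyapunov's theorem gives $\xi\to_d\mathcal N(0,1)$.

*Order of $\sigma$.* We have $\sigma^2\asymp\frac KJ\sum\|p_i\|^2+\frac1N\sum\|q_j\|^2$, with $K\sum\|p_i\|^2\lesssim1$ and $\sum\|q_j\|^2\lesssim1$. This gives all the upper bounds, and the lower bound for factors.

For a loading, $\mathcal X(V)$ involves only constrained entries while $a^\top v_j$ involves only free ones. Hence $\sum\|q_j\|^2\ge1$. For a free entry of $M$, take $X_0=e_re_s^\top M^{-1}$ and $V_{\mathcal A}=\Lambda_{\mathcal A}X_0$. Then $\mathcal X(V)=-X_0$, $\dot\psi\ge1$ and $\|V_{\mathcal A}\|_F\lesssim1$, so again $\sum\|q_j\|^2\gtrsim1$.

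*Estimation of $\sigma$.* For a unit vector $x$, $\sum_i(x^\top f_i)^4\lesssim NK$. Hoeffding's inequality and a net give
$$\max_j\Big\|\sum_iz_{ij}f_if_i^\top\Big\|=O_p\big(\sqrt{NK(K+L)}\big)=o_p(N).$$
Also $\hat w_e=w_e-z_e+o_p(1)$ uniformly, and $\|\hat F-F\|=o_p(\sqrt N)$. Thus $\max_j\|\hat B_j-B_j\|=o_p(N)$, and symmetrically $\max_i\|\hat A_i-A_i\|=o_p(J/K)$.

By (S5), (S9) and $\|\hat{\mathcal T}-\mathcal T\|=O_p(\rho)$, the plug-in coefficients satisfy $K\sum\|\hat p_i-p_i\|^2+\sum\|\hat q_j-q_j\|^2=O_p(\rho^2)$. Therefore
$$|\hat\sigma-\sigma|=o_p(\sigma)+O_p(\rho/\sqrt n),$$
with $N$ in place of $n$ for loadings. It follows that $\hat\sigma/\sigma\to_p1$ whenever $\rho^2=o(\sigma)$, and always for loadings. ∎

*Proof of Remark 2.* In (S7), take $I+X=(I+M')^{1/2}O$, where the orthogonal matrix $O$ diagonalizes
$$(I+M')^{1/2}\tfrac KJ(\Lambda+\hat V)^\top(\Lambda+\hat V)(I+M')^{1/2}=KM^*_{\lambda\lambda}+P.$$
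Each entry of $\frac KJ\Lambda^\top V_1$ has variance $O(K/(NJ))$. With (S5), this gives $\|P\|_F=O_p(\sqrt K\rho^2)=o_p(\gamma)$. Weyl's inequality and the eigenvector equations bound the Frobenius norm of the off-diagonal part of $O$ by $2\|P\|_F/\gamma$. After a choice of signs, $\|X\|=O_p(\sqrt K\rho^2/\gamma)$. The preceding proof then applies with $\mathcal X=0$. ∎

### D.2 Proof of Theorem 3

**Lemma 5.** *Under Assumptions 1–3 and 5, $\|\hat\Gamma\|_{\max}=O_p(\rho^2)$ and $\|\hat\Gamma-\Gamma^*\|_\star=O_p(\sqrt K\rho^3)$.*

**Step 1: an approximate solution.** Take $(\Gamma,\Gamma^\circ)=(0,0)$ for the MLE, and $(\Gamma,\Gamma^\circ)=(\hat\Gamma,\Gamma^*)$ for the adjusted estimator. Define
$$\theta_2=\mathcal H^-(\mathcal Q-\mathbb E\mathcal Q),\qquad b^\circ=\mathcal L(\Gamma^*-\Gamma^\circ),\qquad\theta^\circ=\theta_1+\theta_2+b^\circ,$$
$$\Delta_2=\mathcal D\theta_2+U_1V_1^\top-\mathbb EU_1V_1^\top,\qquad\beta=\mathcal Db^\circ.$$
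Thus $b^\circ=b$ for the MLE, and $b^\circ=0$ for the adjusted estimator.

By Lemma 4, $\theta_2$ has size $\rho$. Consequently its rows $u_{2i}$ and $\sqrt Kv_{2j}$, and the entries $\Delta_{2,e}$, have size $\rho^2$. Lemma 1 gives $\|\theta_2\|_\star+\|b^\circ\|_\star=O_p(\sqrt K\rho^2)$, so $\|\theta^\circ\|_{\rm op}=O_p(\rho)$.

Applied to singletons, Lemma 1 shows that all rows of $b^\circ$ satisfy $\|u_i\|+\sqrt K\|v_j\|\lesssim K\rho^2$. In particular,
$$\|\beta\|_{\max}\lesssim K\rho^2=o(1),\qquad\|u_i^\circ\|_{L^4}+\sqrt K\|v_j^\circ\|_{L^4}\lesssim\sqrt K\rho.$$

Put $r_n=\sqrt K\rho^3+\|\beta\|_{\max}\|\beta\|_\star$. By Lemmas 1 and 3(iv), $\Theta(\theta^\circ)-\Theta^*$ differs from $x=\Delta_1+\Delta_2+\beta$ by $O_p(\sqrt K\rho^3)$ in $\star$-norm. By (S4),
$$\big\|\,|x_e^2-\Delta_{1,e}^2|+|x_e|^3\,\big\|_{L^2}\lesssim\rho^3+\rho|\beta_e|+\beta_e^2.$$
The Lipschitz property of $l_e'$, (S2) and Lemma 5 therefore give
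$$G(\theta^\circ)=R+Z\circ\Delta_1-W\circ(\Delta_2+\beta)+\tfrac12\bar T\circ\Delta_1\circ\Delta_1-\Gamma^\circ+X'+X'',$$
where $\|X''\|_\star=O_p(r_n)$ and
$$X'=Z\circ(\Delta_2+\beta)+\tfrac12(T-\bar T)\circ\Delta_1\circ\Delta_1.$$

Write $\kappa_e=\kappa_e(\eta^*_e)$. Lemma 3(i) gives $\mathbb E\mathcal Q=\mathcal D^*(\kappa\circ\pi-W\circ\mathbb EU_1V_1^\top)$. Substituting $\mathcal H\theta_2=\mathcal Q-\mathbb E\mathcal Q$ and $\mathcal Hb^\circ=\mathcal D^*(\Gamma^*-\Gamma^\circ)$, we find
$$\begin{aligned}g(\theta^\circ)={}&\mathcal D^*\{\kappa\circ(\pi-h)+X''\}+\mathcal B(G(\theta^\circ)-R-Z\circ\Delta_1,\theta^\circ)\\&+\mathcal D^*X'+\mathcal B(Z\circ\Delta_1,\theta^\circ)+\mathcal B(R,b^\circ)+\mathcal B(R,\theta_2).\end{aligned}\tag{S11}$$
Since $\|G(\theta^\circ)-R-Z\circ\Delta_1\|_\star=O_p(\sqrt K\rho^2)$, the first line has $\star$-norm $O_p(r_n)$ by Lemmas 1 and 3(iv).

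We show that each term in the second line has $\star$-norm $O_p(\sqrt K\rho^3)$. By symmetry, it suffices to treat the rows indexed by items $j$.

**Step 2: the first two terms.** Suppose $\chi_e$ is a bounded centered function of $Y_e$, and $y_e$ is a vector polynomial of degree at most three in $\omega$ that does not involve $\omega_e$. Each Hoeffding component of $\sum\chi_ey_e$ receives contributions from at most four cells. Hence
$$\mathbb E\Big\|\sum_e\chi_ey_e\Big\|^2\lesssim\sum_e\mathbb E\|y_e\|^2.\tag{S12}$$

In $X'_e$, replace $\Delta_{2,e}$ and $\Delta_{1,e}^2$ by $\Delta_{2,e}^{-e}$ and $(\Delta_{1,e}^2)^{-e}$. By (S4), this changes each entry by $O(\rho^3)$ in $L^2$. After the replacement, (S12) bounds the second moment of the row $N^{-1}\sum_iX'_{ij}f_i$ by a constant times $KN^{-2}\sum_i(\rho^4+\beta_{ij}^2)$. Thus $\|\mathcal D^*X'\|_\star=O_p(\sqrt K\rho^3+\rho\|\beta\|_\star)=O_p(\sqrt K\rho^3)$.

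In $\mathcal B(Z\circ\Delta_1,\theta^\circ)$, replace $\Delta_{1,e}$ by $\Delta_{1,e}^{-e}=\Delta_{1,e}-\pi_e\varepsilon_e$. By Lemma 1, this costs $O_p(\sqrt K\rho^3)$. Row $j$ becomes $N^{-1}\sum_iz_e\Delta_{1,e}^{-e}u_i^\circ$, with $e=(i,j)$.

Lemma 3(i) and (S4) give $\|u_i^\circ-(u_i^\circ)^{-e}\|_{L^4}\lesssim\rho^2$. Replacing $u_i^\circ$ by $(u_i^\circ)^{-e}$ therefore costs $O(\rho^3)$ in $L^2$. By (S12), the remaining row has second moment $O(K\rho^4/N)=O(\rho^6)$.

**Step 3: the terms involving $R$.** The covariance of $R$ is bounded in operator norm, and $b^\circ$ is deterministic. Row $j$ of $\mathcal B(R,b^\circ)$ therefore has second moment $O(\|b^\circ\|_\star^2/N)=O(\rho^6)$.

It remains to show that
$$\Big\|\sum_iR_{ij}u_{2i}\Big\|_{L^2}\lesssim N\rho^3.\tag{S13}$$
Write $R_{ij}=a_i^\top\omega$ and $u_{2i}=\mathsf M_i(\omega,\omega)-\mathbb E\mathsf M_i(\omega,\omega)$. The matrix with rows $a_i$ has bounded spectral norm. Each $a_i$ is a unit vector supported on one cell plus a vector of norm $O(\rho)$.

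Let $\Sigma$ be the block diagonal covariance of $\omega$, and put $\mathsf T=\sum_ia_i\otimes\mathsf M_i$. The sum in (S13) equals
$$\sum_{e,e',e''}\mathsf T_{ee'e''}\big[\omega_e\otimes(\omega_{e'}\otimes\omega_{e''}-\mathbf 1_{e'=e''}\Sigma_{e'})\big].$$
We split it into three parts.

*The mean.* By (S4), $\|\mathbb E\varepsilon_eu_{2i}\|=\|\mathbb E\varepsilon_e(u_{2i}-u_{2i}^{-e})\|\lesssim\rho^3$. By Cauchy–Schwarz, $|\mathbb E\Delta_{1,e}\,a^\top u_{2i}|\lesssim\rho^3$ for every unit $a$. The mean thus has norm $O(N\rho^3)$.

*The linear part.* Consider $2\sum_{e,e'}\mathsf T_{eee'}[\Sigma_e\otimes\omega_{e'}]=2\sum_i\mathsf M_i(\Sigma a_i,\omega)$. Since $u_{2i}$ has size $\rho^2$, the structure of $a_i$ gives $\|\mathsf M_i(\Sigma a_i,\cdot)\|_{HS}\lesssim\rho^3$. This part has $L^2$ norm $O(N\rho^3)$.

*The remainder.* After these two parts are subtracted term by term, each summand has conditional mean zero in each of its distinct indices. Summands with different index sets are orthogonal, and each set arises from at most six triples. The second moment of the remainder is therefore bounded by a constant times
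$$\|\mathsf T\|_{HS}^2\lesssim\sum_i\|\mathsf M_i\|_{HS}^2\lesssim NK\rho^4\le N^2\rho^6.$$
This proves (S13).

**Step 4: conclusion.** By (S11) and Lemma 2, $\|\hat\theta-\theta^\circ\|_\star=O_p(r_n)$. By (S4), $\dot\psi(\theta_2)=O_p(\rho\sigma)=O_p(\rho^2)$. Equation (S10) holds for either choice of $\Gamma$, so the error in the target is
$$\sigma\xi+\dot\psi(b^\circ)+O_p(\nu\rho^2+r_n).$$
Now $\sqrt K\rho^3=o(\rho^2)$. For the MLE, $\|\beta\|_{\max}\|\beta\|_\star\lesssim K^{3/2}\rho^4=K^{7/2}/n^2$. For the adjusted estimator, $\beta=0$. This proves (5) and (6). Studentization was justified in Section D.1. ∎

### D.3 Proof of Theorem 4

Let $K=4^m$ and $H=(\mathbf 1_4\mathbf 1_4^\top-2I_4)^{\otimes m}$. This matrix has entries $\pm1$, with $H^\top H=KI$ and $H\mathbf 1=\sqrt K\mathbf 1$.

Let the first $J-1$ rows of $\Lambda_0$ cycle through $e_1,\dots,e_K$, and let its last row be $K^{-1/2}\mathbf 1$. In each part we choose a sign matrix $F_0$ with $\|F_0^\top F_0/N-I\|=O(K/N)$ and $\|F_0\Lambda_0^\top\|_{\max}\le1$. We then set $\Theta^*=\delta F_0\Lambda_0^\top$ for a small fixed $\delta>0$.

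In the Poisson model, $w_e=\exp(\eta_e^*)$ and $\kappa_e=-w_e/2$. With $\bar h=K/N+K/J$, it follows that, uniformly in $e$,
$$\Gamma^*_e/w_e=-h_e/2=-\tfrac12\bar h\{1+O(\delta)+o(1)\}.\tag{S14}$$
Let $b_0$ be the weighted least squares solution that defines $b$, computed with the design $(F_0,\Lambda_0)$. Rescaling the design rescales the coefficients and preserves the fitted values. For this design, the constants in Lemma 1 do not depend on $\delta\le1$.

**(a)** Change the signs of the rows of $H$ so that its last column is $\mathbf 1$, and stack $N/K$ copies to form $F_0$. Take $(F,\Lambda)=(\delta F_0,\Lambda_0)$ under IC$^{(3)}$ and IC$^{(5)}$, and $(F_0,\delta\Lambda_0)$ otherwise. Use the triangular pattern for IC$^{(1)}$ and the pure-item pattern for IC$^{(4)}$. By Proposition 1, all assumptions hold and $\nu\lesssim\log K$.

The formulas of Section B give
$$\dot\psi(U,V)=v_{JK}-K^{-1/2}\sum_{k\le K'}v_{kK},$$
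where $K'=K$ under IC$^{(3)}$ and IC$^{(5)}$, and $K'=K-1$ otherwise.

Since $F_0e_K=\mathbf 1$, the all-ones matrix is fitted exactly by $(0,\mathbf 1e_K^\top)$. By (S14) and Lemma 1,
$$\dot\psi(b_0)=\tfrac12\bar h(K'/\sqrt K-1)+\{O(\delta)+o(1)\}\sqrt K\,\bar h.$$
For small $\delta$, this gives $\dot\psi(b)\asymp K^{3/2}/n$. The remainder in (5) is $o_p(K^{3/2}/n)$, and $\hat\sigma/\sigma\to_p1$. The claim follows with $\mu=\dot\psi(b)/\sigma$.

**(b)** Let $x=(1,1,-1,-1)^\top\otimes\mathbf 1_{K/4}$, so that $x^\top\mathbf 1=0$ and $Hx=-\sqrt Kx$. Put $H'=-\operatorname{diag}(x)H$. Then $H'x=\sqrt K\mathbf 1$ and $H'\mathbf 1=-\sqrt Kx$.

Let the first $N-1$ rows of $F_0$ cycle through the rows of $H'$, and let its last row be $x$. Use $(\delta F_0,\Lambda_0)$ under IC$^{(5)}$. With $k=\sqrt K-1$,
$$F_0x/\sqrt K=\mathbf 1+ke_N,\qquad\Lambda_0\mathbf 1=\mathbf 1+ke_J.$$
The matrix
$$(\mathbf 1+ke_N)\mathbf 1^\top-ke_N(\mathbf 1+ke_J)^\top=\mathbf 1\mathbf 1^\top-k^2e_Ne_J^\top$$
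therefore lies in the range of $\mathcal D$ and is fitted exactly. It differs from $\mathbf 1\mathbf 1^\top$ by $O(K/\sqrt n)=o(1)$ in $\star$-norm.

Take $\mathcal I=\{N\}$ and $\mathcal J=\{J\}$, so that $|(\mathcal D\theta)_{NJ}|\lesssim\sqrt K\|\theta\|_\star$. By (S14) and Lemma 1,
$$(\mathcal Db)_{NJ}=\tfrac12\bar h(k^2-1)+\{O(\delta)+o(1)\}K\bar h\gtrsim K^2/n.$$
By (5), $\hat\eta_{NJ}-\eta^*_{NJ}$ differs from this by $O_p(\sqrt{K/n}+K^{3/2}/n+K^4/n^2)$. This is $o_p(K^2/n)$ when $K^3/n\to\infty$, which proves the first claim.

Suppose the second claim fails. Then, for every integer $t$, there is an entrywise consistent sequence of these designs with $KL/n\to0$ and $K^2/n\to c_t\in(0,1/t]$. From it, choose a term with
$$K^2/n\in[c_t/2,2c_t],\qquad K^3/n\ge t,\qquad KL/n\le1/t,\qquad \Pr(\|\hat\Theta-\Theta^*\|_{\max}>c_t/t)\le1/t.$$
The chosen terms satisfy Assumption 3 and $K^3/n\to\infty$, yet their error is $o_p(K^2/n)$. This contradicts the first claim. ∎

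## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

Except for the bound on $\mathcal L$, part (i) follows by applying $\|PQ\|_F\le\|P\|\|Q\|_F$, or its transpose, to each term of the norms. For example,
$$\|UV'^\top\|_\star^2\le\frac{\|U\|^2}N\Big(\frac KJ\|V'\|_F^2+\|V'_{\mathcal J}\|_F^2\Big)+\frac{\|U_{\mathcal I}\|^2}K\cdot\frac KJ\|V'\|_F^2.$$
The bounds on $\mathcal D$ and $\mathcal D^*$ are special cases, because admissibility gives $\|(F,\Lambda)\|_{\rm op}\lesssim1$.

Let $\theta=\mathcal LX$. By (S1), $\|\theta\|\lesssim\|X\|_F$. Put $W_j=\operatorname{diag}(W_{\cdot j})$. Row $j$ of $\mathcal H\theta=\mathcal D^*X$ reads
$$B_jv_j=F^\top(X_{\cdot j}-W_jU\lambda_j).\tag{S15}$$
Hence $\|V_{\mathcal J}\|_F\lesssim N^{-1/2}(\|X_{\cdot\mathcal J}\|_F+\|U\|_F\|\Lambda_{\mathcal J}\|)\lesssim\|X\|_\star$. The bound on $U_{\mathcal I}$ is symmetric.

For (ii), take expectations of the squared norms, whose weights total $O(K)$. In the last case, the entries of $U$ and $V$ have second moments at most $\tau^2K/J$ and $\tau^2/N$, respectively. ∎

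### E.2 Proof of Lemma 2

A maximizer $\Theta^*+\Delta$ exists by coercivity. Strong concavity gives
$$\|\Delta\|_F^2\lesssim\langle E-\Gamma,\Delta\rangle\le(\sqrt{2K}\|E\|+\|\Gamma\|_F)\|\Delta\|_F.$$
By (P2), $\|\Delta\|_F=O_p(\sqrt{NJ}\rho)$, uniformly over maximizers.

Put $\hat V=\Delta^\top F(F^\top F)^{-1}$. Then $\|\hat V\|_F=o_p(\sqrt{J/K})$, so $\Lambda+\hat V$ has rank $K$ and spans the row space of the maximizer. The maximizer thus equals $(F+\hat U)(\Lambda+\hat V)^\top$ for some $\hat U$. Multiplying by $F^\top$ shows that $F^\top\hat U=0$. The orthogonal decomposition $\Delta=F\hat V^\top+\hat U(\Lambda+\hat V)^\top$ then gives $\|\hat\theta\|=o_p(\sqrt{NJ/K})$.

Let $d=(d_U,d_V)=\hat\theta-\theta^\circ$ and $G=G(\theta^\circ)$. We have
$$\Theta(\hat\theta)-\Theta(\theta^\circ)=(F+\hat U)d_V^\top+d_U(\Lambda+V^\circ)^\top.\tag{S16}$$
This differs from $\mathcal Dd$ by $o_p(\|d\|)$ in Frobenius norm. By (S1), strong concavity and optimality,
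$$\|d\|^2\lesssim\langle G,\Theta(\hat\theta)-\Theta(\theta^\circ)\rangle=\langle g(\theta^\circ),d\rangle+\langle G,d_Ud_V^\top\rangle.$$
The last term is at most $\|G\|\sqrt{K/(NJ)}\,\|d\|^2$. Also
$$\|G\|\lesssim\|E\|+\|\Gamma\|_F+\|\Theta(\theta^\circ)-\Theta^*\|_F=o_p(\sqrt{NJ/K}).$$
Hence $\|d\|\lesssim\|g(\theta^\circ)\|$ with probability tending to one. So far we have used only $\|\theta^\circ\|=o_p(\sqrt{NJ/K})$. Every maximizer is stationary, so taking $\theta^\circ$ to be a second maximizer proves uniqueness.

By the mean value theorem, $G(\hat\theta)-G$ equals the matrix (S16) multiplied entrywise by $-\tilde W$, where $\tilde W$ has entries in $[C_0^{-1},C_0]$. Write $\check F=F+\hat U$ and $\tilde W_j=\operatorname{diag}(\tilde W_{\cdot j})$. The stationarity equation $\check F^\top G(\hat\theta)=0$ gives
$$(\check F^\top\tilde W_j\check F)(\hat v_j-v_j^\circ)=(F+U^\circ)^\top G_{\cdot j}+d_U^\top G_{\cdot j}-\check F^\top\tilde W_jd_U(\lambda_j+v_j^\circ).$$
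The matrix on the left has eigenvalues of order $N$. Taking $\theta^\circ=0$ gives (S3). In general, summing squares over $j\in\mathcal J$ gives
$$\|(d_V)_{\mathcal J}\|_F\lesssim\|g(\theta^\circ)\|_\star+\big\{N^{-1/2}\|G_{\cdot\mathcal J}\|+\|(\Lambda+V^\circ)_{\mathcal J}\|\big\}N^{-1/2}\|d_U\|_F.$$
The term in braces is $O_p(1)$, by (P2) and $\|G-E\|_\star=o_p(1)$. The global bound gives $N^{-1/2}\|d_U\|_F\lesssim\|g(\theta^\circ)\|_\star$. The bound on $(d_U)_{\mathcal I}$ is symmetric. ∎

### E.3 Proof of Lemma 3

(i) The coefficient array is $c=\mathcal D\mathcal H^-\alpha$, so (S1) applies. The identity $\mathcal D^*R=0$ follows from $\mathcal H\mathcal L=\mathcal D^*$. Since $\operatorname{Var}\varepsilon_e=w_e$, we have $\operatorname{Cov}(\theta_1)=\mathcal H^-\mathcal H\mathcal H^-=\mathcal H^-$. Both $E$ and $W\circ\Delta_1$ therefore have covariance $W\circ\mathcal D\mathcal H^-\alpha$ with $\langle\alpha,\theta_1\rangle$. Finally, $\pi_e$ and $\operatorname{Var}\Delta_{1,e}$ both equal the $e$th diagonal entry of $\mathcal D\mathcal H^-\mathcal D^*$.

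(ii) Apply (i) and (P1) to $x^\top X(\theta_1)y$, with $x$ and $y$ ranging over nets of size $e^{O(K)}$. This gives $\|X(\theta_1)\|=O_p(n^{-1/2}(\sqrt K+\rho K))=O_p(\rho)$, which covers the terms of $\|\theta_1\|_{\rm op}$ involving $\mathcal I$ and $\mathcal J$.

Next, (i) gives $\|\mathbb EU_1^\top U_1\|\lesssim NK/J$. Each entry of $U_1^\top U_1$ is a quadratic form whose matrix has rank at most $N$ and spectral norm $O(K/J)$. By (P3),
$$\|U_1^\top U_1-\mathbb EU_1^\top U_1\|_F=O_p(K\sqrt N\cdot K/J)=O_p(NK/J).$$
Thus $N^{-1/2}\|U_1\|=O_p(\rho)$. The bound on $V_1$ is symmetric.

(iii) We have $\|\alpha\|^2=\frac KJ\sum\|p_i\|^2+\frac1N\sum\|q_j\|^2\asymp\sigma^2$. Put $\bar v_j=B_j^{-1}F^\top E_{\cdot j}$. These vectors are independent, with covariances $B_j^{-1}$. By (S15),
$$\sum_{j\in\mathcal J}q_j^\top(v_{1j}-\bar v_j)=-\langle\Xi\Lambda_{\mathcal J},U_1\rangle,$$
where $\Xi$ has columns $W_jFB_j^{-1}q_j$. By (i), the $L^2$ norm of this variable is $O(\sqrt{K/J}\,\|\Xi\|_F)=O(\rho\|\alpha\|)$.

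Symmetrically, $\sum p_i^\top u_{1i}$ is within $O(\rho\|\alpha\|)$ in $L^2$ of a centered variable with variance $\sum p_i^\top A_i^{-1}p_i$. Finally, $U_1$ is uncorrelated with every $\bar v_j$. Indeed, each coordinate of $\bar v_j$ is $\langle\phi,\mathcal D^*E\rangle$ for some $\phi=(0,V)\in\mathbb G$, and its covariance with $\theta_1$ is $\mathcal H^-\mathcal H\phi=\phi$. The variance formula follows.

(iv) The first claim is (iii) applied to $\Delta_{1,e}$. The proof of (iii) also gives $\|v_{1j}-\bar v_j\|_{L^2}\lesssim\rho^2$. For a unit vector $x\in\mathbb R^N$,
$$|\mathbb E\,x^\top U_1v_{1j}|\le\|U_1^\top x\|_{L^2}\|v_{1j}-\bar v_j\|_{L^2}\lesssim\sqrt K\rho^3.$$
Every column of $\mathbb EU_1V_1^\top$ thus has norm $O(\sqrt K\rho^3)$. The second claim follows from $\|X\|_\star\lesssim\max_j\|X_{\cdot j}\|$. ∎

### E.4 Proof of Lemma 4

Consider the trilinear forms
$$\mathsf S_1(X,\theta,\theta')=\langle X,\mathcal D\theta\circ\mathcal D\theta'\rangle,\qquad \mathsf S_2(X,\theta,\theta')=\langle X,UV'^\top\rangle.$$
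We claim that fixing any one argument at unit norm leaves a bilinear form of HS norm $O(\rho)$. If the fixed argument is an $X$ supported on one cell, the bound is $O(\rho^2)$.

For $\mathsf S_1$, (S1) gives $\|\operatorname{diag}(X)\mathcal D\|_{HS}\lesssim\rho\|X\|_F$, which yields the first bound for each argument. For a single cell, the form has rank one and norm $O(\rho^2)$.

In orthonormal coordinates, $\mathsf S_2=\sqrt{K/(NJ)}\sum_{i,j,r}X_{ij}U_{ir}V'_{jr}$. Fixing $X$, $U$ or $V'$ gives HS norm at most $K/\sqrt{NJ}$, $\sqrt{K/N}$ or $\sqrt{K/J}$, respectively. This proves the claim.

Now $\langle\phi,\mathcal Q\rangle$ equals
$$\mathsf S_1(Z,\phi,\theta_1)+\tfrac12\mathsf S_1(\bar T\circ\Delta_1,\phi,\theta_1)-\mathsf S_2(W\circ\mathcal D\phi,\theta_1,\theta_1)+\mathsf S_2(R,\phi,\theta_1)+\mathsf S_2(R,\theta_1,\phi).$$
Every argument is a bounded linear image of $\phi$ or $\omega$. This gives the first two requirements for size $\rho$.

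If $\omega$ is replaced by a unit vector supported on one cell, then $\theta_1$ and $\Delta_1$ have norm $O(\rho)$, while $Z$ and $E$ are supported on that cell. This gives the third requirement.

The variables $\Delta_{1,e}^2$ and $(U_1V_1^\top)_e$ are $\mathsf S_1$ and $\mathsf S_2$ evaluated at a one-cell matrix and $(\theta_1,\theta_1)$. The same reasoning gives size $\rho^2$.

Finally, the range of $\mathcal D^*$ is orthogonal to $\mathbb K$. Since $F^\top R=0$ and $R\Lambda=0$,
$$\langle(FX,-\Lambda X^\top),\mathcal B(R,\theta_1)\rangle=\langle R,FXV_1^\top-U_1X\Lambda^\top\rangle=0.$$
Hence $\mathcal Q\perp\mathbb K$. ∎

### E.5 Proof of Lemma 5

Compute $\hat h$ from the factorization $(F+\hat U,\Lambda+\hat V)$ of the MLE, and put $\Delta=\hat\Theta-\Theta^*$. By (S5) and Lemma 1, $\|\Delta\|_\star=O_p(\sqrt K\rho)$.

With probability tending to one, all $\hat A_i$ have eigenvalues of order $J/K$ and all $\hat B_j$ have eigenvalues of order $N$. By (S6), $\max_e\hat h_e\lesssim\rho^2$. The functions $\kappa_e$ are bounded on $[-D,D]$, which proves the first claim.

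Since $|\hat\Gamma_e-\Gamma_e^*|\lesssim\rho^2|\Delta_e|+|\hat h_e-h_e|$, it remains to bound $\hat h-h$. By symmetry, we consider only its first summand. Put $P_i=(J/K)(\hat A_i^{-1}-A_i^{-1})$. The error in that summand is at most a constant times
$$\rho^2(\|\hat v_j\|+\|P_i\lambda_j\|).$$
The matrix with entries $\|\hat v_j\|$ has $\star$-norm $O(\|\hat\theta\|_\star)=O_p(\sqrt K\rho)$.

Since $|\hat w_e-w_e+z_e|\lesssim|\Delta_e|$,
$$\|P_i\|_F\lesssim\frac KJ\|\hat A_i-A_i\|_F\lesssim\sqrt{\frac KJ}\big(\|\hat V\|_F+\|\Delta_{i\cdot}\|\big)+\frac KJ\Big\|\sum_jz_{ij}\lambda_j\lambda_j^\top\Big\|_F.$$
The last term has second moment $O(K^2/J)$. Using $\|\Lambda\|^2\lesssim J/K$ and $\|\Lambda_{\mathcal J}\|\lesssim1$, the squared $\star$-norm of the matrix with entries $\|P_i\lambda_j\|$ is bounded by a constant times
$$\frac1N\sum_i\|P_i\|_F^2+\frac1K\sum_{i\in\mathcal I}\|P_i\|_F^2\lesssim\|\hat\theta\|_\star^2+\|\Delta\|_\star^2+O_p(K^2/J)=O_p(K\rho^2).$$
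Thus $\|\hat h-h\|_\star=O_p(\sqrt K\rho^3)$, which proves the second claim. ∎
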